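# EXISTENCE AND NONEXISTENCE OF CONVERGENT ITERATIVE METHODS FOR FINITELY MANY NONEXPANSIVE MAPPINGS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a common fixed point of finitely many nonexpansive mappings can be approximated when it is only known to exist. For a uniformly smooth norm on $\ell^2$, arbitrarily close to the usual one, the answer is no. Every method that uses finitely many values of the mappings in each step fails to converge to the solution, even weakly, for some pair of sunny nonexpansive retractions with exactly one common fixed point. Measurable randomized methods with complete knowledge of the mappings fail as well. For $X$ separable and reflexive and $1<p<\infty$, convergent iterative methods exist on all closed convex subsets of $L^p([0,1];X)$ if and only if $X$ is strictly convex. In contrast, a hybrid scheme converges strongly in every separable reflexive space with Opial's property, strictly convex or not.

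## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $E$. We denote by $\mathcal N(C)$ the set of *nonexpansive* mappings $T:C\to C$, those with $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. For $N\ge2$ and $T_1,\dots,T_N\in\mathcal N(C)$, put
$$F=\bigcap_{i=1}^N Fix(T_i),\qquad Fix(T_i)=\{x\in C:T_ix=x\}.$$
The problem is to generate a sequence converging to a point of $F$, given that $F\ne\emptyset$.

In Hilbert space, Bauschke [1] proved the strong convergence of
$$x_{n+1}=\alpha_nu+(1-\alpha_n)T_{n+1}x_n\qquad(\text{indices modulo }N)$$
for suitable $\alpha_n$, under the following condition and its cyclic analogues:
$$F=Fix(T_N\cdots T_1).\tag{H1}$$
In 2005, Jung [10] carried this result to uniformly smooth spaces with a weakly sequentially continuous duality mapping.

Later, building on Kim and Xu [13] and Xu [21], Jung [11] studied the viscosity scheme
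$$y_n=\beta_nx_n+(1-\beta_n)T_{n+1}x_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n,\tag{IS}$$
where $f$ is a contraction. His spaces are reflexive, have a uniformly Gâteaux differentiable norm, and have the fixed point property. In particular, all uniformly smooth spaces are allowed. He obtained strong convergence when $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n\to0$ and $\|x_{n+N}-x_n\|\to0$, assuming (H1) and
$$T_N\cdots T_1=T_1T_N\cdots T_2=\cdots=T_{N-1}\cdots T_1T_N.\tag{H2}$$

Such conditions can be avoided in a strictly convex space, because there $F=Fix(\frac1N\sum T_i)$ by a lemma of Bruck [2]. Without strict convexity, Ishikawa [9] treated commuting mappings of compact sets. It is therefore natural to ask:

*In the spaces of* [11], *is there any scheme that converges to a point of $F$ whenever $F\neq\emptyset$?*

The scheme (IS) itself does not. Suppose $v\neq0$ and $\|e+tv\|=1$ for $|t|\le1$. On the plane spanned by $e$ and $v$, let $T_1(ae+cv)=ae$ and $T_2(ae+cv)=a(e+v)$. Then $F=\{0\}$, but (IS) with $x_0=e$ and $f\equiv e$ stays on the line $a=1$. This example leaves open whether a better scheme exists.

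In this paper we settle the question for all schemes at once. The notion of a method is made precise in Definition 2.1.

1. The answer is negative, even for two sunny nonexpansive retractions with a unique common fixed point, and even for weak convergence. This happens in a suitable uniformly smooth renorming of every separable infinite-dimensional uniformly smooth space (Corollary 3.1).
2. For the spaces $L^p([0,1];X)$, with $X$ separable and reflexive and $1<p<\infty$, strict convexity of $X$ is necessary and sufficient for a positive answer on all closed convex subsets (Theorem 3.1 and Corollary 3.2).
3. The answer is positive in every separable reflexive space with Opial's property, and hence in the separable spaces of [10] (Theorem 3.3).

So the weak continuity of the duality mapping, which [11] showed to be unnecessary under (H1) and (H2), matters again once these conditions are dropped.

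The closest negative results known to us concern computability; see Neumann [16]. They exclude computable error control in Hilbert space, where convergent schemes do exist. Our results exclude convergence itself.

We use several known ideas. Retractions onto graphs go back to an example of DeMarr [4]. Lemma 2.3 is a resisting oracle argument in the manner of Nemirovsky and Yudin [15]. Lemma 2.4 rests on the classical fact that no Borel set separates the trees with one branch from the trees with none [12]. The positive scheme combines the comparison sets of the hybrid methods [14, 20], Opial's argument [18], and identification by enumeration as in Gold [7].

## 2. PRELIMINARIES AND LEMMAS

Weak convergence is denoted by $\rightharpoonup$, and $d(x,D)$ is the distance from $x$ to a set $D$. The space $E$ is *strictly convex* if its unit sphere contains no nondegenerate segment. It has *Opial's property* if $z_n\rightharpoonup z$ and $y\ne z$ imply
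$$\limsup_n\|z_n-z\|<\limsup_n\|z_n-y\|.$$
A reflexive space with a weakly sequentially continuous duality mapping has this property [8].

We say that $E$ has the *fixed point property* if every nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point. A space is uniformly smooth exactly when its dual is uniformly convex. Such spaces are reflexive and have the fixed point property [6].

A mapping $R:C\to C$ with $R^2=R$ is a *retraction*. It is *sunny* if $R(Rx+t(x-Rx))=Rx$ whenever $t\ge0$ and the argument lies in $C$.

**Definition 2.1.** (1) An *iterative method* on $C$ is a sequence of arbitrary functions $\Phi_n:(C^N)^n\to C\times C$, $n\ge0$. Applied to $T_1,\dots,T_N$, it generates evaluation points $w_n$ and approximations $x_n$ by
$$(w_n,x_n)=\Phi_n\big((T_iw_j)_{1\le i\le N,\ 0\le j<n}\big).$$

(2) Let $C$ be separable, and give $\mathcal N(C)$ the $\sigma$-algebra generated by the evaluations $T\mapsto Tw$. A *measurable method* on $C$ is a sequence of measurable mappings $x_n:\mathcal N(C)^N\times[0,1]\to C$. The last variable is a random seed; $[0,1]$ carries its Borel sets and Lebesgue measure.

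(3) A separable space $E$ is *solvable* if, for every $C\subset E$ and every $N$, some iterative method on $C$ converges strongly to a point of $F$ whenever $F\ne\emptyset$.

Part (1) covers every deterministic scheme with finitely many evaluations per step, since approximations may be repeated. Adaptive parameters, unlimited memory and arbitrary auxiliary problems built from the observed values are permitted. In part (2) the mappings are known completely. Limits of measurable mappings are measurable, so implicit steps and convergent infinite inner loops are permitted there.

**Lemma 2.1.** *Let $E$ be reflexive and $F\neq\emptyset$. Assume one of the following:*

(A1) *$E$ is strictly convex;*

(A2) *(H1) holds and $E$ has the fixed point property;*

(A3) *(H2) holds and $L^2([0,1];E)$ has the fixed point property.*

*Then $F$ meets every nonempty bounded closed convex set $D\subset C$ that is invariant under all the $T_i$.*

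*Proof.* Under (A1), take $q\in F$. The point of $D$ nearest to $q$ exists and is unique, so each $T_i$ fixes it. Under (A2), take a fixed point of $T_N\cdots T_1$ in $D$.

Under (A3) we adapt an idea from the boundary theory of random walks [5]. Put $W=T_N\cdots T_1$. By (H2), $W=T_iW_i=W_iT_i$, where $W_i$ is the cyclic product of the other mappings. Hence $T_i$ commutes with $W$ and maps $Fix(W)$ isometrically into itself.

Let $\Omega=\{1,\dots,N\}^{\mathbb N}$ carry the uniform product measure. As a measure space it is isomorphic to $[0,1]$. The formula $(U\phi)(i\omega)=T_i\phi(\omega)$ defines a nonexpansive self-mapping of $L^2(\Omega;D)$, which has a fixed point $\phi$. For every word $u=i_1\dots i_n$,
$$\phi(u\omega)=T_{i_1}\cdots T_{i_n}\phi(\omega)\quad\text{for almost all }\omega.$$

Let $c$ be the word $N\dots1$. Choose a word $u$ of length $n$ and $\omega,\omega'\in\Omega$ uniformly and independently. Then, as $n\to\infty$,
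$$\mathbb E\|\phi(uc\omega)-\phi(u\omega)\|\to0,\qquad \mathbb E\|\phi(u\omega)-\phi(u\omega')\|\to0.\tag{2.1}$$
Indeed, this is clear for functions of finitely many coordinates. Such functions are dense in $L^1(\Omega;E)$, and the laws of the three arguments have densities at most $N^N$.

Since $W$ commutes with every $T_i$, the first expectation in (2.1) equals $\mathbb E\|W\phi-\phi\|$. So $\phi\in Fix(W)$ almost everywhere. The second expectation then equals $\mathbb E\|\phi(\omega)-\phi(\omega')\|$. Thus $\phi$ is almost everywhere constant, and its value lies in $D\cap F$. □

A *node* is a finite sequence $s$ of elements of $\mathbb N=\{0,1,\dots\}$. Its length is $|s|$, and its *children* are the nodes $si$, $i\in\mathbb N$. For $b\in\mathbb N^{\mathbb N}$, the initial segment of length $k$ is $b|k$.

A *tree* is a set $A$ of nodes that contains the empty node and all initial segments of its members. Its set of *branches* is
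$$[A]=\{b\in\mathbb N^{\mathbb N}:b|k\in A\text{ for all }k\}.$$
With the topology of pointwise convergence of indicator functions, the trees form a compact metrizable space $\mathrm{Tr}$.

Let $\Lambda$ be the set of families $\lambda=(\lambda_s)$ of real numbers such that
$$\lambda_\emptyset=1,\qquad\lambda_s\ge0,\qquad\sum_{i=0}^m\lambda_{si}\le\lambda_s\quad\text{for all }s\text{ and }m.\tag{2.2}$$
It is convex and compact in the product topology. Each $\lambda\in\Lambda$ satisfies $\sum_{|s|=k}\lambda_s\le1$ for all $k$. We write $\lambda^b\in\Lambda$ for the indicator function of the initial segments of $b$.

**Lemma 2.2.** *If $\lambda\in\Lambda$ takes the value $1$ at some node of each length, then $\lambda=\lambda^b$ for some $b$.*

*Proof.* Such a node is the only one of its length at which $\lambda$ is nonzero. By (2.2), $\lambda$ also equals $1$ at its parent. □

**Definition 2.2.** A *tree system* on $C$ consists of mappings $P,R_A\in\mathcal N(C)$ $(A\in\mathrm{Tr})$, points $q_b\in C$ $(b\in\mathbb N^{\mathbb N})$ and a functional $\ell\in E^*$ with the following properties.

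(T1) $Fix(P)\cap Fix(R_A)=\{q_b:b\in[A]\}$.

(T2) $\ell(q_b)<0$ if $b$ begins with $0$, and $\ell(q_b)>0$ if $b$ begins with $1$.

(T3) For each $w\in C$, the point $R_Aw$ depends continuously on $A$. Moreover, it depends only on $A\cap V(w)$, where $V(w)$ is a set containing finitely many nodes of each length.

**Lemma 2.3.** *Let a tree system and an iterative method for two mappings on $C$ be given. There is a tree $A$ such that the sequence generated for $(P,R_A)$ has no weak limit in $Fix(P)\cap Fix(R_A)$. One can require either of the following:*

(a) *$A$ has exactly one branch;*

(b) *$A$ has at most two nodes of each length, and at least one branch.*

*Proof.* (a) We construct finite trees $A_0\subset A_1\subset\cdots$ and nodes $s_n,t_n\in A_n$. Start with $s_0=(0)$, $t_0=(1)$ and $A_0=\{\emptyset,s_0,t_0\}$.

At stage $n$, run the method on $(P,R_{A_n})$ until it has evaluated the mappings at $w_0,\dots,w_{n-1}$ and produced $x_n$. Call a node *fresh* if it lies outside
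$$A_n\cup V(w_0)\cup\dots\cup V(w_{n-1}).$$
By (T3), every node has a fresh child.

- If $\ell(x_n)>0$, let $s_{n+1}$ be a fresh child of $s_n$, and put $t_{n+1}=(1)$.
- If $\ell(x_n)\le0$, let $t_{n+1}$ be a fresh child of $t_n$, and put $s_{n+1}=s_n$.

Add the new node to $A_n$ to obtain $A_{n+1}$. This does not change the values at $w_0,\dots,w_{n-1}$, so each run continues the previous one.

Put $A=\bigcup_nA_n$. No node of $V(w_j)$ is added after stage $j$, so $R_Aw_j=R_{A_n}w_j$ for $n>j$. Therefore $\{x_n\}$ is the sequence generated for $(P,R_A)$.

The nodes of $A$ beginning with $0$ form one chain. The nodes properly extending $(1)$ form chains starting at distinct children of $(1)$. There is one such chain for each maximal block of consecutive indices with $\ell(x_n)\le0$.

If $\ell(x_n)>0$ infinitely often, the first chain is infinite and all the others are finite. The only branch $b$ begins with $0$, so $\ell(q_b)<0$. Otherwise the first chain is finite and exactly one other chain is infinite. Then the only branch $b$ begins with $1$, and $\ell(q_b)>0\ge\ell(x_n)$ for large $n$. In neither case does $\ell(x_n)$ tend to $\ell(q_b)$.

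(b) Use the same construction, but put $t_{n+1}=t_n$ when $\ell(x_n)>0$. Now $A$ consists of two chains, at least one of which is infinite. If only one is infinite, argue as in (a). If both are infinite, both alternatives occur infinitely often. A weak limit $q$ would then satisfy $\ell(q)=0$, so it would not be a common fixed point, by (T1) and (T2). □

**Lemma 2.4.** *Let $C$ be separable, and let a tree system and a measurable method for two mappings on $C$ be given. There is a tree $A$ with exactly one branch $b$ such that, for almost every $\omega$, the sequence $x_n(P,R_A,\omega)$ does not converge weakly to $q_b$.*

*Proof.* Choose functionals $\ell_k\in E^*$, $k\in\mathbb N$, that separate the points of $C$. By (T3) and nonexpansiveness, $(A,w)\mapsto R_Aw$ is continuous. Hence
$$G=\{(A,\omega,q):Pq=q=R_Aq,\ \ \ell_k(x_n(P,R_A,\omega))\to\ell_k(q)\text{ for all }k\}$$
is a Borel subset of $\mathrm{Tr}\times[0,1]\times C$.

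The projection onto the first two coordinates is injective on $G$. Its image $G'$ is therefore Borel, by the Lusin–Souslin theorem [12, Theorem 15.1]. By Fubini's theorem, the set $B$ of trees whose section in $G'$ has positive measure is Borel. By (T1), every tree in $B$ has a branch.

Suppose that $B$ contains every tree with exactly one branch. Let $Z\subset\{0,1\}^{\mathbb N}$ be any Borel set. There are a closed set $K\subset\mathbb N^{\mathbb N}$ and a continuous bijection $h:K\to Z$ [12, Theorem 13.7]. For $y\in\{0,1\}^{\mathbb N}$, define the tree
$$A(y)=\{\emptyset\}\cup\{b|k:\ b\in K,\ k\in\mathbb N,\ h(b)|k=y|k\}.$$
It depends continuously on $y$. Since $K$ is closed and $h$ is continuous, $[A(y)]=h^{-1}(y)$. Consequently
$$Z=\{y:A(y)\in B\}.$$
Thus every Borel subset of the Cantor set is a continuous preimage of the single Borel set $B$. This contradicts the strictness of the Borel hierarchy [12, Theorem 22.4].

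So some tree with exactly one branch lies outside $B$, and this tree has the required property. □

## 3. MAIN RESULTS

We begin with the negative results. Call a separable closed convex set $C$ *intractable* if both of the following hold.

(N1) For every iterative method on $C$ for two mappings, there are two sunny nonexpansive retractions of $C$ with exactly one common fixed point $q$ such that $\{x_n\}$ does not converge weakly to $q$.

(N2) For every measurable method on $C$ for two mappings, there is such a pair for which $x_n\rightharpoonup q$ has probability zero.

By Lemmas 2.3 and 2.4, $C$ is intractable as soon as it carries a tree system of sunny retractions. A space containing an intractable set is not solvable.

**Theorem 3.1.** *Let $X$ be a Banach space that is not strictly convex, and let $1\le p<\infty$. Then $L^p([0,1];X)$ contains an intractable weakly compact convex set.*

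*Proof.* Choose $e,v\in X$ with $v\ne0$ and $\|e+tv\|=1$ for $|t|\le1$. These vectors are linearly independent. By convexity, $\|e+tv\|\ge1$ for every real $t$. Hence, for real $a$ and $c$,
$$\|ae+cv\|\ge|a|,\quad\text{with equality if }|c|\le|a|.\tag{3.1}$$
We divide the construction into four steps.

STEP 1. *The set $C$.* Choose pairwise disjoint nondegenerate intervals $I_k$ $(k\ge1)$ and $J_s$ $(s\ne\emptyset)$ in $[0,1]$. For each $k$, let $r_s$ $(|s|=k)$ be distinct Rademacher functions on $I_k$, extended by zero. Thus they are pairwise orthogonal and take the values $\pm1$ on $I_k$. For $\lambda\in\Lambda$, put
$$a_\lambda=\sum_{s\ne\emptyset}\lambda_s(r_s+1_{J_s}).$$
The series converges absolutely at every point, and $|a_\lambda|\le1$. The mapping $\lambda\mapsto a_\lambda$ is affine and injective.

We claim that $\lambda\mapsto\int ha_\lambda$ is continuous for every $h\in L^1$. If $h\in L^2$ is supported in $I_k$, this follows from $\sum_{|s|=k}\lambda_s\le1$ and the fact that the numbers $\int hr_s$ form a null sequence. It is obvious if $h$ is supported in one $J_s$, or outside all the intervals. Finite sums of such functions are dense in $L^1$, which proves the claim.

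Therefore $\{a_\lambda:\lambda\in\Lambda\}$ is weakly compact in $L^p$. Order intervals of $L^p$ are weakly compact too. So
$$C=\{a_\lambda e+cv:\ \lambda\in\Lambda,\ c\in L^p,\ 0\le c\le1\}$$
is separable, convex and weakly compact.

STEP 2. *The retractions.* For a tree $A$, $t\in[0,1]$ and $\xi\in[-1,1]$, define
$$\gamma_A(t,\xi)=\begin{cases}1-|\xi|,&t\in I_k,\\ \min\{|\xi|,1-|\xi|\},&t\in J_s,\ s\in A,\\ \min\{|\xi|,\tfrac12\},&t\in J_s,\ s\notin A,\\ 0,&\text{otherwise}.\end{cases}$$
This function takes values in $[0,1]$ and is $1$-Lipschitz in $\xi$. On $C$, put
$$P(ae+cv)=ae,\qquad R_A(ae+cv)=ae+\gamma_A(\cdot,a(\cdot))\,v.$$
For $x=ae+cv$ and $x'=a'e+c'v$, (3.1) gives, for almost all $t$,
$$\|(R_Ax)(t)-(R_Ax')(t)\|=|a(t)-a'(t)|\le\|x(t)-x'(t)\|.$$
The same holds for $P$. Both mappings preserve $a$ and depend only on $a$. Hence they are sunny nonexpansive retractions of $C$.

STEP 3. *Verification of (T1).* The common fixed points are the points $a_\lambda e$ for which $\gamma_A(t,a_\lambda(t))=0$ almost everywhere.

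On $I_k$ this equation says that $|a_\lambda|=1$. Taking the mean square gives $\sum_{|s|=k}\lambda_s^2=1$. Since $\sum_{|s|=k}\lambda_s\le1$, some $\lambda_s$ with $|s|=k$ equals $1$. By Lemma 2.2, $\lambda=\lambda^b$ for some $b$.

On $J_s$ with $s\notin A$, the equation says that $\lambda_s=0$. Hence $b\in[A]$. Conversely, every $\lambda^b$ with $b\in[A]$ satisfies the equation. So (T1) holds with $q_b=a_{\lambda^b}e$.

STEP 4. *Verification of (T2) and (T3).* Take $j\in X^*$ with $j(e)=1$. Let $\ell(x)$ be the mean of $j\circ x$ over $J_{(1)}$ minus its mean over $J_{(0)}$. Then $\ell(a_\lambda e)=\lambda_{(1)}-\lambda_{(0)}$, which gives (T2).

For $w=a_\lambda e+cv$, let $V(w)=\{s:\lambda_s>\frac12\}$. This set has at most one node of each length. The two formulas for $\gamma_A$ on $J_s$ agree when $|\xi|\le\frac12$, so $R_Aw$ depends only on $A\cap V(w)$. Finally,
$$\|R_Aw-R_{A'}w\|^p\le\|v\|^p\sum_{s\in A\triangle A'}|J_s|,$$
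and $\sum_s|J_s|\le1$. This gives continuity in $A$ and completes the proof. □

In the next theorem the mappings are defined on the whole space. We use the following known result.

**Theorem OP** ([19]). *Every separable infinite-dimensional Banach space $Y$ has a biorthogonal sequence $(e_n,e_n^*)$ such that $\|e_n\|=1$, $\sup_n\|e_n^*\|<\infty$, the $e_n$ span a dense subspace, and the $e_n^*$ separate points.*

**Theorem 3.2.** *Let $E=Y\oplus\mathbb Rv$ be a separable infinite-dimensional Banach space, where $Y$ is a closed hyperplane. Suppose that, for some $\delta>0$,*
$$\|y+tv\|=\|y\|\qquad\text{whenever }y\in Y\text{ and }|t|\le\delta\|y\|.\tag{3.2}$$
*Then $C=E$ is intractable. Moreover, for every iterative method on $E$ for two mappings, there are two weakly continuous sunny nonexpansive retractions with $F\ne\emptyset$ for which $\{x_n\}$ has no weak limit in $F$.*

*Proof.* By (3.2) and convexity, $\|y+tv\|\ge\|y\|$ for all $t$. If $g:Y\to\mathbb R$ is $\delta$-Lipschitz, it follows from this and (3.2) that
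$$y+tv\mapsto y+g(y)v\tag{3.3}$$
is a sunny nonexpansive retraction. Let $P$ correspond to $g=0$. We construct the function corresponding to $R_A$ and then check its properties.

STEP 1. *The function $g_A$.* Index the system of Theorem OP by the nonempty nodes, and let $M=\sup_s\|e_s^*\|$. By density and boundedness, $(e_s^*(y))_s$ is a null sequence for each $y\in Y$. Put
$$\lambda_\emptyset(y)=1,\qquad\lambda_s(y)=2^{|s|}e_s^*(y),\qquad q_b=\sum_{k\ge1}2^{-k}e_{b|k}.$$
Then $\lambda(y)=\lambda^b$ if and only if $y=q_b$.

By (2.2), the condition $\lambda(y)\in\Lambda$ is a countable system of inequalities $\varphi_m(y)\le c_m$, $m\ge1$, with $\varphi_m\in Y^*$ of norm one. Define
$$h_0(y)=\sum_{m\ge1}2^{-m}\min\{1,(\varphi_m(y)-c_m)^+\},$$
$$h_{A,k}(y)=\min\Big\{\tfrac12,\ \inf_{s\in A,\ |s|=k}|1-\lambda_s(y)|\Big\}\qquad(k\ge1),$$
where $\inf\emptyset=\infty$. Their Lipschitz constants are at most $1$ and $2^kM$, respectively. Hence
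$$g_A=\frac\delta2\Big(h_0+\frac1M\sum_{k\ge1}4^{-k}h_{A,k}\Big)$$
is $\delta$-Lipschitz. Let $R_A$ be the mapping (3.3) with $g=g_A$.

STEP 2. *This is a tree system.* For $w=y+tv$, the set $V(w)=\{s:\lambda_s(y)>\frac12\}$ has finitely many nodes of each length. Nodes outside it do not affect $h_{A,k}(y)$. The series for $g_A$ converges uniformly in $A$ and $y$, so (T3) follows.

In particular, the infimum defining $h_{A,k}(y)$ is attained if it is zero. Thus $g_A(y)=0$ exactly when $\lambda(y)$ belongs to $\Lambda$ and equals $1$ at some node of $A$ of each length. By Lemma 2.2, this means that $y=q_b$ with $b\in[A]$. This is (T1). The functional $\ell=(e^*_{(1)}-e^*_{(0)})\circ P$ satisfies (T2). Hence $E$ is intractable.

STEP 3. *Weak continuity.* If $A$ has finitely many nodes of each length, $g_A$ is a uniform limit of weakly continuous functions. Then $R_A$, like $P$, is continuous for the weak topology. The last assertion follows from Lemma 2.3(b). □

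**Corollary 3.1.** *Every separable infinite-dimensional uniformly smooth Banach space has an equivalent uniformly smooth norm for which the conclusions of Theorem 3.2 hold. For a Hilbert space and any $\delta>0$, this norm can be taken within a factor $1+\delta$ of the original one.*

*Proof.* Write the space as $Y\oplus\mathbb Rv$, with the uniformly smooth norm $|y+tv|=(\|y\|^2+t^2)^{1/2}$. In a Hilbert space we may take this to be the original norm. Let $B$ be its unit ball, and take
$$B+[-\delta v,\delta v]$$
as the new unit ball. It lies between $B$ and $(1+\delta)B$. Its projection along $v$ is the unit ball of $Y$, so (3.2) holds.

The new dual norm is $\|\varphi\|_*=|\varphi|_*+\delta|\varphi(v)|$. Suppose that $\|\varphi_n\|_*=\|\chi_n\|_*=1$ and $\|\varphi_n+\chi_n\|_*\to2$. Then
$$|\varphi_n|_*+|\chi_n|_*-|\varphi_n+\chi_n|_*\to0.$$
The uniform convexity of $|\cdot|_*$ gives $\varphi_n-t_n\chi_n\to0$, where $t_n=|\varphi_n|_*/|\chi_n|_*$. The normalization forces $t_n\to1$. Thus the new dual norm is uniformly convex. □

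We turn to the positive result. Let $C$ be separable, and fix a dense sequence $\{w_j\}_{j\ge0}$ in $C$. Consider the hybrid scheme
$$\begin{cases}C_n=\{z\in C:\|T_iw_j-z\|\le\|w_j-z\|\text{ for }1\le i\le N,\ j<n\},\\ a_{n,0}=\text{the first }w_j,\ j\le n,\text{ with }d(w_j,C_n)\le1,\\ a_{n,k}=\text{the first }w_j,\ j\le n,\text{ with }d(w_j,C_n)\le2^{-k}\text{ and }\|w_j-a_{n,k-1}\|\le5\cdot2^{-k},\\ x_n=\text{the last }a_{n,k}\text{ selected}.\end{cases}\tag{HS}$$
The selection stops after $k=n$, or as soon as no point qualifies. If none is selected, put $x_n=w_0$. This is an iterative method in the sense of Definition 2.1.

**Theorem 3.3.** *Let $C$ be a separable closed convex subset of a reflexive Banach space $E$, and let $T_1,\dots,T_N\in\mathcal N(C)$ with $F\ne\emptyset$. Suppose that $E$ has Opial's property, or that one of* (A1)–(A3) *holds. Then the sequence generated by* (HS) *converges strongly to a point of $F$.*

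*Proof.* The sets $C_n$ decrease and contain $F$. Hence, for $a\in C$, the numbers $d(a,C_n)$ increase to a limit $\rho(a)\le d(a,F)$.

STEP 1. *For each $a\in C$ there is $q\in F$ with $\|q-a\|\le2\rho(a)$.* Choose $z_n\in C_n$ with $\|z_n-a\|\to\rho(a)$. Passing to a subsequence, assume that $z_n\rightharpoonup z\in C$. The function
$$\tau(w)=\limsup_n\|z_n-w\|$$
is convex and $1$-Lipschitz. The definition of $C_n$ gives $\tau(T_iw_j)\le\tau(w_j)$. By density, $\tau(T_iw)\le\tau(w)$ for all $w\in C$.

If $E$ has Opial's property, taking $w=z$ yields $z\in F$. Also $\|z-a\|\le\rho(a)$, by weak lower semicontinuity of the norm.

In the other cases, let $D=\{w\in C:\tau(w)\le\rho(a)\}$. This set contains $a$ and is closed, convex and invariant under every $T_i$. Each of its points satisfies
$$\|w-a\|\le\tau(w)+\tau(a)\le2\rho(a).$$
By Lemma 2.1, $D$ meets $F$.

STEP 2. *Construction of the limit.* Let $a_0$ be the first $w_j$ with $\rho(w_j)\le1$. For $k\ge1$, let $a_k$ be the first $w_j$ with
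$$\rho(w_j)\le2^{-k}\quad\text{and}\quad\|w_j-a_{k-1}\|\le5\cdot2^{-k}.$$
The point $a_0$ exists because $F\ne\emptyset$. Given $a_{k-1}$, Step 1 provides a point of $F$ within $4\cdot2^{-k}$ of it. Every $w_j$ within $2^{-k}$ of that point qualifies, so $a_k$ exists.

The sequence $\{a_k\}$ converges to a point $q$, and $\|q-a_k\|\le5\cdot2^{-k}$. By Step 1, $d(a_k,F)\to0$. Since $F$ is closed, $q\in F$.

STEP 3. *Convergence of $\{x_n\}$.* We show by induction on $k$ that $a_{n,k}=a_k$ for all large $n$. Assume this for smaller values of $k$.

The point $a_k$ qualifies for all large $n$, because $d(a_k,C_n)\le\rho(a_k)$. Each of the finitely many earlier $w_j$ is either too far from $a_{k-1}$ or has $\rho(w_j)>2^{-k}$. In the latter case, $d(w_j,C_n)>2^{-k}$ for all large $n$. This proves the assertion.

Consequently, for each $k$ and all large $n$,
$$\|x_n-a_k\|\le\sum_{m>k}5\cdot2^{-m}=5\cdot2^{-k}.$$
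Thus $\limsup_n\|x_n-q\|\le10\cdot2^{-k}$ for every $k$, and the proof is complete. □

**Remark 3.1.** The fixed point assumptions in (A2) and (A3) hold when $E$ is uniformly smooth, since $L^2([0,1];E)$ is then uniformly smooth by [3] and duality. According to the recent preprint [17], every real reflexive Banach space has the fixed point property. With that result, either (H1) or (H2) alone suffices in Theorem 3.3. None of our proofs uses [17].

The negative and positive results meet exactly in two families of spaces.

**Corollary 3.2.** *Let $1<p<\infty$.*

(1) *If $X$ is separable and reflexive, then $L^p([0,1];X)$ is solvable if and only if $X$ is strictly convex.*

(2) *Let $\psi$ be a norm on $\mathbb R^2$ with $\psi(a,c)=\psi(|a|,|c|)$ and $\psi(1,0)=1$. Give $E=\ell^p\times\mathbb R$ the norm $\psi(\|y\|_p,t)$. Then the following are equivalent: $E$ is solvable; $E$ has Opial's property; $\psi(1,t)>1$ for all $t>0$.*

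(3) *If $X$ is finite-dimensional, then $\ell^p(X)$ is solvable.*

*Proof.* (1) If $X$ is strictly convex, $L^p([0,1];X)$ is separable, reflexive and strictly convex, so Theorem 3.3 applies. Otherwise apply Theorem 3.1.

For the other parts, recall that a weakly null sequence $\{y_n\}$ in $\ell^p(X)$, with $\dim X<\infty$, satisfies
$$\limsup_n\|y_n-y\|^p=\limsup_n\|y_n\|^p+\|y\|^p.\tag{3.4}$$
This gives Opial's property, and hence (3).

(2) Opial's property implies solvability by Theorem 3.3. We always have $\psi(1,t)\ge1$, and $\psi(1,\delta)=1$ with $\delta>0$ implies (3.2). So, by Theorem 3.2, solvability implies that $\psi(1,t)>1$ for all $t>0$.

Assume this last condition. Let $(y_n,t_n)\rightharpoonup0$, and put $r=\limsup_n\|y_n\|$. By (3.4), for $(y,t)\ne0$,
$$\limsup_n\|(y_n,t_n)-(y,t)\|=\psi\big((r^p+\|y\|^p)^{1/p},t\big)>r.$$
Hence $E$ has Opial's property. □

**Remark 3.2.** (1) Corollary 3.1 shows that the conditions on the mappings in [11, Theorem 3.1 and Corollary 3.1] cannot be reduced to $F\ne\emptyset$ by any change of scheme within Definition 2.1. For iterative methods, assuming that each $I-T_i$ is demiclosed does not help, since weakly continuous mappings have this property.

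(2) Let $X$ be the plane whose unit ball is the sum of a disc and a nondegenerate symmetric segment. Both $\ell^2(X)$ and $L^2([0,1];X)$ are uniformly smooth and isomorphic to Hilbert space. The first is solvable and the second is not.

(3) The obstruction does not lie in finding approximate solutions. Choosing the best of the first $n$ points of a dense sequence gives $\max_i\|x_n-T_ix_n\|\to0$ whenever $F\neq\emptyset$.

(4) Some assumption on $E$ is needed even under (H1) and (H2). Take $g_A$ from the proof of Theorem 3.2, with $Y=c_0$ and $\delta=1$. On $c_0\oplus_\infty c_0$, which is isometric to $c_0$, put $P=I$ and
$$R_A(y,z)=\big(y,(g_A(y),z_0,z_1,\dots)\big).$$
This isometry fixes $(y,z)$ exactly when $g_A(y)=0$ and $z=0$, so we obtain a tree system. By Lemmas 2.3 and 2.4, no iterative or measurable method converges weakly to the fixed point of every isometry of $c_0$ into itself that has exactly one.

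(5) In separable reflexive spaces with Opial's property, Theorem 3.3 needs neither (H1), as in [1, 10, 11], nor strict convexity, as in [2], nor commutativity, as in [9]. Its purpose is to establish solvability. We claim no rate of convergence and no variational inequality for the limit. A description of all solvable spaces remains open.
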